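# NEAR-OPTIMAL PLACEMENT OF POINT CONTROL DEVICES IN ELLIPTIC PROBLEMS BY BOUNDED EXCHANGES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the placement of $N$ point devices in a linear elliptic tracking problem with separable convex control costs and bounds. The candidate sites form an arbitrary finite subset of a fixed compact part of a domain in $\mathbb R^n$, $n\ge2$. The operator has smooth coefficients and order $s>n/2$, and for even $n$ its principal symbol is a power of a quadratic form. This includes second-order operators in two and three dimensions and isotropic plates. For every $\varepsilon\in(0,1)$ we find a number $L$, independent of $N$, the sites, the desired state and the costs, with the following property. A placement that cannot be improved by moving at most $L$ devices achieves the fraction $1-\varepsilon$ of the best possible cost reduction, and its cost is at most $1+\varepsilon$ times the optimum for $(1-\varepsilon)N$ devices. This gives an approximation scheme with polynomially many convex subproblems. For plates, approximating the optimal cost itself within any constant factor is NP-hard, even with $N^{1-\theta}$ extra devices, $\theta>0$. For second-order operators, the supports selected by an $L^1$-cost admit no constant-factor guarantee.

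**KEYWORDS:** optimal control, actuator placement, cardinality constraint, exchange method, approximation scheme.

## 1. Introduction

In this paper, we show that the combinatorial problem of placing point actuators for an elliptic equation can be solved almost optimally by moving a bounded number of them at a time. Given a set $Z$ of $M$ candidate sites and a budget $1\le N\le M$, our model problem is

$$\left\{\begin{array}{l}\text{minimize } J(u):=\frac12\|y-y_d\|_{L^2}^2+\sum_{x\in Z}g_x(u_x)\ \text{ over } u\in\mathbb R^Z\\[3pt] \text{subject to } Ay=f+\sum_{x\in Z}u_x\delta_x \text{ in }\Omega,\qquad \#\{x:u_x\ne0\}\le N,\end{array}\right.\tag{$\mathcal P$}$$

where $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain and $y_d,f\in L^2(\Omega)$. We assume the following throughout.

- **(A1)** $A$ acts as a scalar elliptic differential operator of order $s>n/2$ with real coefficients in $C^\infty(\Omega)$. Its domain contains $C_c^\infty(\Omega)$ and encodes the boundary conditions. As an operator in $L^2(\Omega)$, it is closed and bijective.
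- **(A2)** If $n$ is even, the principal symbol is, up to sign, $(\kappa(x)\xi\cdot\xi)^{s/2}$ with $\kappa(x)$ symmetric and positive definite. For odd $n$ there is no condition, and we put $\kappa:=\mathrm{Id}$.
- **(A3)** $Z$ lies in a fixed compact set $\Omega_c\subset\Omega$. Each $g_x:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, and $g_x(0)=0$.

Condition (A2) holds for every second-order operator and for the plate operator $\Delta^2$. The standard cost is

$$g_x(v)=\tfrac\alpha2v^2+\beta|v|\ \text{ for } a_x\le v\le b_x,\qquad g_x(v)=\infty\ \text{ otherwise},\tag{1}$$

with $\alpha,\beta\ge0$ and $a_x\le0\le b_x$.

Stadler [20] introduced the $L^1$-cost in elliptic control to avoid the combinatorial search over placements, with electrodes on plates as a motivating application. His convex problem and its measure-valued versions [5, 7] can be solved efficiently. This leaves open how close one can come to the best placement for a given budget.

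To state our answer, let $V(S)$ be the least cost of a control supported in $S\subset Z$, and let $\Gamma(S):=V(\emptyset)-V(S)$ be the resulting cost reduction. Let $V_N$ and $\Gamma_N$ be the optimal values over $|S|\le N$. Theorem 9 provides, for $0<\varepsilon<1$, a number $L=L(\varepsilon,A,\Omega,\Omega_c)$ such that every set $S$ of $N$ sites that cannot be improved by exchanging at most $L$ sites satisfies

$$\Gamma(S)\ge(1-\varepsilon)\Gamma_N\qquad\text{and}\qquad V(S)\le(1+\varepsilon)V_{\lfloor(1-\varepsilon)N\rfloor}.\tag{2}$$

The first bound, which respects the budget exactly, is reached after $\lceil4N/\varepsilon\rceil$ best exchanges from any initial placement. For plates, no polynomial-time method can avoid the loss of devices in the second bound unless P = NP (Theorem 11).

For elliptic problems with $L^0$-costs or $L^0$-constraints, optimality conditions and descent methods are given in [16, 22]. For integer controls, there are exact outer approximation methods [4] and penalty methods [14]. These works do not give a relative error bound at polynomial effort. For a recent survey of sparsity in control, see [2].

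Problem $(\mathcal P)$ is also a sparse regression problem. For general dictionaries it is hard to approximate, under standard complexity assumptions, even with a much larger budget [11]. The guarantees for greedy and exchange methods in [1, 10, 13] depend on restricted condition numbers or submodularity ratios. For Green's functions, these degenerate as sites approach each other. No such quantity enters (2).

Our proof follows a pattern from geometric covering, packing and clustering [6, 8, 12, 19]: the difference between a local and a global optimum is cut into small pieces, one of which must be an improvement. The difficulty here is that devices interact at all distances and their fields may cancel. Cutting a control along a surface can increase its energy by an arbitrary factor, and neither the sites nor the bounds need allow a correction. The main step, Theorem 7, is a splitting that only distributes the given amplitudes and almost preserves the energy. It uses the annuli of Korevaar [18] and Grigor'yan, Netrusov and Yau [15], logarithmic polar coordinates as in [17], the rounding idea of Beck and Fiala [3], and an energy increment argument in the manner of Szemerédi [21].

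Our bound on $L$ is large, and we make no claim about practical running times. Devices of finite size and sites approaching $\partial\Omega$ are not treated.

Section 2 introduces the reduced problem. In Section 3 we construct cut-off functions, which are used in Section 4 to split controls. The exchange method is analyzed in Section 5. The final section gives examples that show the limits of other approaches.

## 2. The reduced problem

In this section we eliminate the state and fix notation. Choose an open set $\Omega'$ with $\Omega_c\subset\Omega'\Subset\Omega$. Unless stated otherwise, constants $C,c>0$ depend only on $A$, $\Omega$ and $\Omega_c$. We write $(\cdot,\cdot)$ for the $L^2$-product.

Let $\mathcal H$ be the domain of $A^\star$, with inner product $\langle p,q\rangle:=(A^\star p,A^\star q)$ and norm $\|\cdot\|$. This Hilbert space contains all compactly supported $H^s$-functions. By interior regularity, $\|p\|_{H^s(\Omega')}\le C\|p\|$. Since $s>n/2$, for $x\in\Omega'$ there is $G_x\in L^2(\Omega)$ with $(G_x,A^\star p)=p(x)$ for all $p\in\mathcal H$. The state in $(\mathcal P)$ is $y=A^{-1}f+\sum u_xG_x$.

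We identify a finitely supported vector $d=(d_x)$ with the functional $d(p)=\sum d_xp(x)$ on $\mathcal H$. Its norm is

$$\|d\|_*=\Big\|\sum_x d_xG_x\Big\|_{L^2}.$$

The $G_x$ are linearly independent, so the minimum defining $V(S)$ is attained.

**Lemma 1.** *Let $u$ and $u^*$ be the optimal controls supported in $S$ and $S^*$. Then*

$$\|u-u^*\|_*^2\le4\min\{V(S)+V(S^*),\ \Gamma(S)+\Gamma(S^*)\}.$$

*Proof:* The first bound follows by comparing both states with $y_d$. For $0<\tau<1$, convexity of $J-\frac12\|\cdot\|_*^2$ gives

$$J(u)\le J((1-\tau)u)\le(1-\tau)J(u)+\tau J(0)-\tfrac12\tau(1-\tau)\|u\|_*^2.$$

Dividing by $\tau$ and letting $\tau\to0$ yields $\|u\|_*^2\le2\Gamma(S)$. The same holds for $u^*$, and the second bound follows. ■

For finite $X\subset\Omega'$, put $\mathcal H_X:=\{p\in\mathcal H:p=0\text{ on }X\}$. A *multiplier* is a smooth function that is constant outside a compact subset of $\Omega'$. Multipliers map each $\mathcal H_X$ into itself. For a multiplier $\zeta$ we define

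$$|\zeta|_k:=\max_{1\le i\le k}|D^i\zeta|^{k/i}\ \text{ (pointwise)},\qquad E_\zeta(p):=\sum_{k\ge1,\ j\ge0,\ k+j\le s}\big\||\zeta|_k\,D^jp\big\|_{L^2}.$$

By Leibniz' rule, the commutator $[A^\star,\zeta]p=A^\star(\zeta p)-\zeta A^\star p$ has $L^2$-norm at most $CE_\zeta(p)$. Hence

$$\begin{aligned}\|\zeta p\|&\le\|\zeta\|_{L^\infty}\|p\|+CE_\zeta(p),\\ |\langle\zeta p,q\rangle-\langle p,\zeta q\rangle|&\le C\big(E_\zeta(p)\|q\|+\|p\|E_\zeta(q)\big).\end{aligned}\tag{3}$$

If $\sigma,\zeta$ are multipliers with values in $[-1,1]$ and $F$ is smooth on $[-1,1]^2$, the chain rule gives $|F(\sigma,\zeta)|_k\le C_F(|\sigma|_k+|\zeta|_k)$. Therefore

$$E_{F(\sigma,\zeta)}(p)\le C_F\big(E_\sigma(p)+E_\zeta(p)\big).\tag{4}$$

## 3. Cut-off functions adapted to a set of sites

Multiplication by a sharp cut-off function has a large norm on $\mathcal H$. We construct families of cut-off functions that act boundedly on a subspace $\mathcal H_Y$. It is essential that the family has more members than $Y$ has points.

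### 3.1. Annuli

For $\mathcal A=\{r_1\le|x-a|<r_2\}$ with $r_1\ge0$, write $2\mathcal A:=\{r_1/2\le|x-a|<2r_2\}$. We use the Euclidean case of [15, Theorem 1.1].

**Theorem 2.** *Let $\lambda$ be a finite, nonzero, nonatomic Borel measure on $\mathbb R^n$ and let $R\ge1$ be an integer. There are annuli $\mathcal A_1,\dots,\mathcal A_R$ such that the sets $2\mathcal A_i$ are disjoint and $\lambda(\mathcal A_i)\ge c(n)\lambda(\mathbb R^n)/R$.*

**Lemma 3.** *Given $\Lambda>1$ and $b\in\mathbb N$, every finite subset of a Euclidean space with sufficiently many points (depending on $\Lambda$, $b$ and the dimension) contains distinct points $x_0,\dots,x_b$ with $|x_{l+1}-x_0|\ge\Lambda|x_l-x_0|$ for all $l<b$.*

*Proof:* If the set has diameter $D$, a fixed fraction of its points form a subset of diameter at most $D/(2\Lambda)$. Choose $x_0,\dots,x_{b-1}$ in this subset by induction, and then $x_b$ with $|x_b-x_0|\ge D/2$. ■

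Given a center $x_0\in\Omega_c$, we put $r(x):=|\kappa(x_0)^{-1/2}(x-x_0)|$ and call $t(x):=\log r(x)$ the *level* of $x$. For an interval $I$, let $D_I:=\{x:t(x)\in I\}$.

**Lemma 4.** *Fix $k\in\mathbb N$; the constants may depend on $k$. Let $R\ge1$ be an integer and let $U\subset\Omega_c$ be finite with $|U|\ge CR$. Then there are $R$ disjoint sets $W=D_{[t_1-5,\,t_{5k}+5]}\subset\Omega'$, each with its own center and levels $t_1<\dots<t_{5k}\le-5$, such that:*

1. *every gap $I=[t_l,t_{l+1}]$ satisfies $|I|\ge1$ and $\operatorname{dist}(I,\{t_1,t_{5k}\})\le|I|$;*
2. *each set $D_{[t_{5l-3},\,t_{5l-1}]}$, $1\le l\le k$, contains at least $c|U|/R$ points of $U$.*

*Proof:* Let $d_0$ be the least distance between points of $U$. Spread unit mass uniformly over the ball of radius $d_0/100$ around each point, and apply Theorem 2. It suffices to find one set $W$ inside each $2\mathcal A_i$.

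Fix $\mathcal A=\mathcal A_i$, with center $a$ and radii $r_1,r_2$. Let $U'$ consist of the points $x\in U$ whose ball meets $\mathcal A$ and for which $|x-a|\ge d_0/2$. The last condition removes at most one point, so $|U'|\ge c|U|/R$. For $x\in U'$ we have $r_1\le1.02|x-a|$ and $r_2\ge0.98|x-a|$. Consequently, for $x\in U'$,

$$|z-x|<\tfrac13\operatorname{diam}U'\ \text{ and }\ |z-x|\notin\big[\tfrac13|x-a|,3|x-a|\big]\quad\Longrightarrow\quad z\in2\mathcal A.\tag{5}$$

Call a tuple $(x_0,\dots,x_{5k})$ of distinct points of $U'$ *admissible* if the levels $t_l=t(x_l)$ with respect to $x_0$ increase, are at most $-5$, satisfy assertion 1, and give a set $W\subset2\mathcal A\cap\Omega'$. We claim that there is a constant $C_0$ such that any $C_0$ points of $U'$ contain an admissible tuple.

Indeed, Lemma 3 with a large $\Lambda$ gives a center $x_0$ and as many points as we wish whose levels differ by at least $1$. Discard those whose distance from $x_0$ exceeds a small fixed multiple of $\operatorname{diam}U'$. Also discard those for which this distance is within a large fixed factor of $|x_0-a|$. This removes boundedly many points. Of the remaining ones, keep either those with distance below $|x_0-a|$ or those with distance above it, whichever are more numerous. By (5), any selection of them has levels at most $-5$ and gives $W\subset2\mathcal A\cap\Omega'$.

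Now apply Lemma 3 on the real line, with $\Lambda=2$, to these levels. We obtain a level $t_*$ and many levels on one side of it whose distances from $t_*$ at least double at each step. Together with $t_*$, they satisfy assertion 1. This proves the claim.

By double counting, there are at least

$$\binom{|U'|}{5k+1}\Big/\binom{C_0}{5k+1}\ge c|U'|^{5k+1}$$

admissible tuples. We can therefore fix all entries except $x_3,x_8,\dots,x_{5k-2}$ so that at least $c|U'|^k$ admissible completions remain. Each free entry then takes at least $c|U'|$ values, and $x_{5l-2}$ always lies in $D_{[t_{5l-3},t_{5l-1}]}$. Any of these completions satisfies assertion 2. ■

### 3.2. Estimates for the cut-off functions

**Lemma 5.** *Let $R,K\ge1$ be integers and let $U\subset\Omega_c$ be finite with $|U|\ge CR$. There are finite sets $Y\subset X\subset\Omega'$ and functions $\psi_1,\dots,\psi_\nu\in C_c^\infty(\Omega';[0,1])$ with disjoint supports such that*

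$$\nu\ge|Y|+2R,\qquad|X|\le CRK^{n+1},$$

*and each $\psi_l$ equals $1$ at no fewer than $c|U|/R$ points of $U$. Moreover, if $\zeta=\sum\tau_l\psi_l$ with $|\tau_l|\le1$, then for all $p\in\mathcal H_Y$ and $q\in\mathcal H_X$,*

$$E_\zeta(p)\le C\|p\|,\tag{6a}$$

$$E_\zeta(q)\le CK^{-1/2}\|q\|,\tag{6b}$$

$$|\langle\zeta p,q\rangle-\langle p,\zeta q\rangle|\le CK^{-1/2}\|p\|\|q\|.\tag{6c}$$

*Proof:* In each annulus we use the coordinates $\kappa(x_0)^{-1/2}(x-x_0)$, which changes norms by bounded factors only. We put

$$\mu_p:=\sum_{j<s}r^{j-s}|D^jp|.$$

*Step 1: Construction.* Cover $D_{[-1,1]}$ by $O(K^n)$ lattice cubes of side $c/K$ contained in $D_{[-2,2]}$. In each cube place a uniform grid of $s^n$ nodes, and call the set of all nodes $\mathcal S_K$. No nonzero polynomial of degree less than $s$ vanishes on such a grid. The Bramble–Hilbert lemma and scaling therefore give

$$\|\mu_p\|_{L^2(D_{[t-1,t+1]})}\le CK^{-1}\|D^sp\|_{L^2(D_{[t-2,t+2]})}\quad\text{if }p=0\text{ on }e^t\mathcal S_K.\tag{7}$$

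Apply Lemma 4 with $k:=2|\mathcal S_1|+2$. For each annulus $W$, put the sets $e^{t_1-3}\mathcal S_1$ and $e^{t_{5k}+3}\mathcal S_1$ into $Y$. To obtain $X$, add the sets $e^t\mathcal S_K$ for $K+1$ equally spaced levels $t$ in every gap, endpoints included.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For a gap $I$, let $\chi_I:=\chi((t-\min I)/|I|)$. The cut-off functions belonging to $W$ are

$$\chi_{[t_{5l-4},\,t_{5l-3}]}-\chi_{[t_{5l-1},\,t_{5l}]},\qquad1\le l\le k.$$

There are $\nu=kR$ functions in total, and all assertions except (6) follow from Lemma 4.

The annuli are disjoint and each has boundedly many gaps. It thus suffices to estimate the contribution of one gap $I$, of length $\ell$, in terms of $[p]:=\|D^sp\|_{L^2(W)}$ and $[q]$. Recall that $r\le1$ on $W$.

*Step 2: A Hardy inequality.* Multiply $p$ by a function of $t$, with uniformly bounded derivatives, that equals $1$ on $[t_1-2,t_{5k}+2]$ and vanishes outside $[t_1-4,t_{5k}+4]$. We keep the name $p$. By (7), $\|D^sp\|_{L^2(\mathbb R^n)}\le C[p]$. We treat $q$ in the same way.

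Let $\gamma:=s-n/2$. On the cylinder $\mathbb R\times\mathbb S^{n-1}$ define

$$P_j(t,\omega):=e^{(j-\gamma)t}(D^jp)(e^t\omega),\qquad P:=(P_0,\dots,P_{s-1}),$$

and define $Q_j$ and $Q$ from $q$ likewise. Then

$$|P_j|^2\,dt\,d\omega=r^{2(j-s)}|D^jp|^2\,dx,\qquad(\partial_t+\gamma-j)P_j=\omega\cdot P_{j+1}.$$

Fourier transformation in $t$ gives

$$|\hat P_j(\tau,\omega)|\prod_{l=j}^{s-1}|\mathrm i\tau+\gamma-l|\le|\hat P_s(\tau,\omega)|.$$

The numbers $\gamma-l$ are distinct elements of $\frac12\mathbb Z$, and none of them vanishes if $n$ is odd. So the product is at least $2^{-s}|\tau|$, and for odd $n$ it is at least $2^{-s}$. Thus

$$\|\partial_tP\|_{L^2}\le C[p],\qquad\text{and}\qquad\|P\|_{L^2}\le C[p]\ \text{ if $n$ is odd}.\tag{8}$$

Integrating from either end of the support yields

$$\|P(t)\|^2_{L^2(\mathbb S^{n-1})}\le C\big(1+\operatorname{dist}(t,\{t_1,t_{5k}\})\big)[p]^2.$$

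By assertion 1 of Lemma 4, and since $t_{5k}\le0$, it follows that

$$\|\mu_p\|_{L^2(D_I)}\le C\ell[p],\qquad\|r^{1/2}\mu_p\|_{L^2(D_I)}\le C[p].\tag{9}$$

In particular, $\|A^\star p\|_{L^2(D_I)}\le C[p]$. All these bounds also hold for $q$, and in addition

$$\|\mu_q\|_{L^2(D_I)}\le\begin{cases}CK^{-1/2}[q]&\text{if }\ell\le K,\\ C\ell K^{-1/2}[q]&\text{if }\ell>K.\end{cases}\tag{10}$$

For $\ell\le K$, this follows by summing the square of (7) over the $K+1$ levels. For $\ell>K$, (7) shows that every $t\in I$ lies within $2\ell/K$ of some $t'$ with $\|Q(t')\|_{L^2}\le C[q]$. Then (8) gives $\|Q(t)\|^2_{L^2}\le C(\ell/K)[q]^2$, and we integrate over $I$.

On $D_I$ we have $|\zeta|_j\le C/(\ell r^j)$ for $1\le j\le s$. The integrands in $E_\zeta(p)$ are therefore at most $C\mu_p/\ell$, so (9) and (10) prove (6a) and (6b).

*Step 3: Proof of (6c) if $\ell\le K$ or $n$ is odd.* We have to show that

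$$\Theta:=([A^\star,\chi_I]p,A^\star q)-(A^\star p,[A^\star,\chi_I]q)$$

satisfies $|\Theta|\le CK^{-1/2}[p][q]$. The second term obeys this bound by (10). The function $v:=[A^\star,\chi_I]p$ belongs to $H^1$, is supported in $D_I$, and satisfies

$$|v|\le C\mu_p/\ell,\qquad r|\nabla v|\le C(\mu_p+|D^sp|)/\ell.$$

If $\ell\le K$, we integrate by parts once in the leading terms of $A^\star q$ and obtain

$$|(v,A^\star q)|\le C\int_{D_I}(|v|+r|\nabla v|)\mu_q\le CK^{-1/2}[p][q].$$

If $\ell>K$ and $n$ is odd, (8) gives $\|v\|_{L^2}\le C[p]/K$, which suffices.

*Step 4: Proof of (6c) if $\ell>K$ and $n$ is even.* By (A2), $A^\star=\pm\Delta^{s/2}+A'$, where

$$|A'p|\le Cr(|D^sp|+\mu_p),\qquad|[A',\chi_I]p|\le Cr\mu_p/\ell.$$

By the second bound in (9), replacing $A^\star$ with $\Delta^{s/2}$ changes $\Theta$ by at most $C[p][q]/\ell$. We make this replacement.

We have $\Delta^{s/2}p=r^{-n/2}\pi(\partial_t)P_0$, where $\Delta_\omega$ is the spherical Laplacian and

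$$\pi(\partial_t):=\prod_{l=0}^{s/2-1}\big[(\partial_t+\gamma-2l)(\partial_t+\gamma-2l+n-2)+\Delta_\omega\big].$$

The operator $\pi(-\partial_t)\pi(\partial_t)$ has order $2s$ and contains only even powers of $\partial_t$. Hence

$$(\Delta^{s/2}p,\Delta^{s/2}q)=\sum_{j=0}^s\int_{\mathbb R}b_j(\partial_t^jP_0,\partial_t^jQ_0)\,dt,$$

with bounded bilinear forms $b_j$ on $H^{s-j}(\mathbb S^{n-1})$ that do not depend on $t$. It follows that

$$\Theta=\sum_{j=1}^s\sum_{i=1}^j\binom ji\int_I\chi_I^{(i)}\Big[b_j(\partial_t^{j-i}P_0,\partial_t^jQ_0)-b_j(\partial_t^jP_0,\partial_t^{j-i}Q_0)\Big]dt.$$

The derivatives of $P_0$ of order less than $s$ are linear combinations of the components of $P$, with bounded coefficients independent of $t$. Thus (8) and (9) give

$$\|\partial_tP_0\|_{H^{s-1}(\mathbb R\times\mathbb S^{n-1})}\le C[p],\qquad\|P_0\|_{H^{s-1}(I\times\mathbb S^{n-1})}\le C\ell[p],$$

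and likewise for $Q_0$. Since $|\chi_I^{(i)}|\le C\ell^{-i}$, every term with $j\ge2$ is at most $C[p][q]/\ell$ in modulus. After an integration by parts, the term with $j=1$ equals

$$-\int_I\big[2\chi_I'\,b_1(\partial_tP_0,Q_0)+\chi_I''\,b_1(P_0,Q_0)\big]dt.$$

Its modulus is at most $C\ell^{-1}[p]\,\|\mu_q\|_{L^2(D_I)}$, and (10) completes the proof. ■

## 4. Splitting of controls

We now split an arbitrary control into small parts. Products such as $\sigma d$ are taken pointwise. First we show that signs can be assigned to almost all sites, in a balanced way, with almost no increase in energy.

**Lemma 6.** *There is a function $\delta(m)=C\exp(-c(\log m)^{1/5})$ with the following property. Let $T\subset\Omega_c$ have $m\ge1$ points and let $d,w\in\mathbb R^T$. Then there is $\sigma:T\to[-1,1]$ with $|\sigma|=1$ at all but at most $\delta(m)m$ points, such that*

$$\sum_T\sigma=\sum_Tw\sigma=0,\qquad\|\sigma d\|_*^2\le(1+\delta(m))\|d\|_*^2.$$

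*Proof:* For bounded $m$ we can take $\sigma=0$. We may therefore assume that $m$ is large, and also that $\|d\|_*=1$. Put $k:=\lfloor c_1(\log m)^{1/5}\rfloor$ and $K:=\lceil e^{C_1k}\rceil$. The constant $C_1$ is fixed in Step 2, and $c_1$ in Step 3. Fix a smooth function $h$ on $[-1,1]$ with

$$h(\tau)=1-|\tau|\ \text{ for }|\tau|\ge\tfrac12,\qquad\tfrac12\le h(\tau)\le1-|\tau|\ \text{ for }|\tau|\le\tfrac12.$$

*Step 1: One round.* A round starts from a finite set $X_0\subset\Omega'$ and from $\sigma_0=0$. For $i=0,\dots,k-1$, it produces sets $X_i\subset Y_i\subset X_{i+1}$ and multipliers

$$\sigma_{i+1}=\sigma_i+\eta_i,\qquad\eta_i=h(\sigma_i)\zeta_i,\qquad|\zeta_i|\le1.$$

Thus $|\sigma_i|\le1$, and a value $\pm1$ is never changed again.

Let $U_i:=\{x\in T:|\sigma_i(x)|<1\}$. If $|U_i|\le e^{-k}m$, take $\zeta_i=0$ and $X_{i+1}=Y_i=X_i$. Otherwise apply Lemma 5 to $U_i$ with $R=R_i:=|X_i|+2$. Its size hypothesis is checked in Step 3. Put $Y_i:=X_i\cup Y$ and $X_{i+1}:=X_i\cup X$. On $\zeta_i=\sum\tau_l\psi_l$, with $\tau\in[-1,1]^\nu$, we impose

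$$\sum_T\eta_i=\sum_Tw\eta_i=0,\qquad d(\eta_iv)=0\ \text{ for all }v\in\mathcal H_{Y_i}^\perp.\tag{11}$$

These are at most $|Y|+R_i\le\nu-R_i$ homogeneous linear conditions. Choose an extreme point of the resulting polytope. At least $R_i$ of its coordinates are $\pm1$, so $|\zeta_i|=1$ at no fewer than $c|U_i|$ points of $U_i$.

We are still free to replace $\zeta_i$ by $-\zeta_i$. Let $\Phi(\tau):=2-\tau^2$ for $|\tau|<1$ and $\Phi(\pm1):=0$. This function is concave, so

$$\Phi(\sigma_i)-\tfrac12\big[\Phi(\sigma_i+\eta_i)+\Phi(\sigma_i-\eta_i)\big]\ge0.$$

At a point of $U_i$ with $|\zeta_i|=1$, the left side is at least $1/4$, because either $\eta_i^2\ge1/4$ or one of the values $\sigma_i\pm\eta_i$ has modulus $1$. Since $|U_i|\le\sum_T\Phi(\sigma_i)\le2|U_i|$, one choice of sign reduces $\sum_T\Phi(\sigma_i)$ by a fixed factor. We take this sign.

The result $\sigma:=\sigma_k$ of the round satisfies both linear conditions of the lemma, and $|U_k|\le2e^{-ck}m$.

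*Step 2: The energy after one round.* Let $\epsilon_i$ be the supremum of $E_{\sigma_i}$ on the unit ball of $\mathcal H_{X_i}$. Then $\epsilon_0=0$, and (4) and (6b) give $\epsilon_{i+1}\le C(\epsilon_i+K^{-1/2})$. Fix $C_1$ so large that $K^{-1/2}\le e^{-k}$ and $\epsilon_i\le e^{-k}$ for all $i\le k$. By (4),

$$E_{h(\sigma_i)}(q)\le Ce^{-k}\|q\|\quad\text{for }q\in\mathcal H_{X_i}.\tag{12}$$

Let $\Pi_i$ be the orthogonal projection onto $\mathcal H_{Y_i}$, and let $B:=\sum_{i<k}\eta_i\Pi_i$. By (11),

$$d(\sigma p)=d(Bp)\quad\text{for all }p\in\mathcal H.$$

The range of $B$ lies in $\mathcal H_{X_0}$, and $\|B\|\le Ck$ by (3), (6a) and (12).

Let $p\in\mathcal H_{X_k}^\perp$ and $q\in\mathcal H_{X_k}$ be unit vectors. The vector $p_i:=\Pi_ip$ lies in $\mathcal H_{Y_i}$ and is again orthogonal to $\mathcal H_{X_k}$. Using first (3) and (12), and then (6c), we find

$$\langle\eta_ip_i,q\rangle=\langle\zeta_ip_i,h(\sigma_i)q\rangle+O(e^{-k})=\langle p_i,\eta_iq\rangle+O(e^{-k}).$$

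The last inner product vanishes, since $\eta_iq\in\mathcal H_{X_k}$. Hence the component of $Bp$ in $\mathcal H_{X_k}$ has norm at most $Cke^{-k}$.

Let $a(X)\le1$ denote the squared norm of $d$ restricted to $\mathcal H_X$. On $\mathcal H_{X_0}\ominus\mathcal H_{X_k}$, the squared norm of $d$ is $a(X_0)-a(X_k)$. Therefore

$$|d(\sigma p)|\le Ck\big(a(X_0)-a(X_k)\big)^{1/2}+Cke^{-k}.$$

Moreover, (3) gives $|d(\sigma q)|\le(1+Ce^{-k})a(X_k)^{1/2}$. Adding the squared norms on the two subspaces, we obtain, with $\Lambda:=Ck^2$ and $\vartheta:=\Lambda e^{-k}$,

$$\|\sigma d\|_*^2\le a(X_k)+\Lambda\big(a(X_0)-a(X_k)\big)+\vartheta.\tag{13}$$

*Step 3: Repetition.* Start the first round from the empty set. Start each further round from the final set of the preceding one, again with $\sigma_0=0$. Stop as soon as a round gives $\|\sigma d\|_*^2\le1+2\vartheta$.

Let $e_j$ be the value of $1-a(\cdot)$ at the final set of round $j$, with $e_0=0$. This sequence is nondecreasing and bounded by $1$. If round $j+1$ does not stop the process, (13) gives $\Lambda(e_{j+1}-e_j)>e_{j+1}+\vartheta$. Hence

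$$e_{j+1}+\vartheta\ge(1+1/\Lambda)(e_j+\vartheta).$$

The process therefore stops within $Ck^3$ rounds.

These rounds contain at most $Ck^4$ stages. Each stage multiplies $R_i$ by at most $CK^{n+1}\le e^{Ck}$, so $R_i\le e^{Ck^5}$ throughout. For small $c_1$ this implies $e^{-k}m\ge CR_i$, which justifies every application of Lemma 5. The result of the last round has all the required properties. ■

Repeated halving now gives the main structural result.

**Theorem 7.** *For $0<\varepsilon<1$ there is $L_0(\varepsilon)\le\exp(C\log^5(2/\varepsilon))$ with the following property. Let $L\ge L_0(\varepsilon)$, let $T\subset\Omega_c$ be finite and nonempty, let $T_-,T_+\subset T$ be disjoint, and let $d\in\mathbb R^T$. Then there are $\varphi_1,\dots,\varphi_k:T\to[0,1]$, with $k\le|T|$ and $\sum\varphi_i=1$, such that*

$$\sum_i\|\varphi_id\|_*^2\le(1+\varepsilon)\|d\|_*^2.\tag{14}$$

*The numbers $m_i:=|\operatorname{supp}\varphi_i|$ are at most $L$, and they are at least $L/2$ unless $k=1$. Moreover, for each $i$,*

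$$\frac{\#\{x\in T_-:\varphi_i(x)=1\}-\#\{x\in T_+:\varphi_i(x)>0\}}{m_i}\ge\frac{|T_-|-|T_+|}{|T|}-\varepsilon.\tag{15}$$

*Proof:* Choose $L_0\ge4$ such that

$$\sum_{l\ge0}\delta\big((4/3)^lL_0\big)\le\varepsilon/4.$$

The sum is at most $C\exp(-c(\log L_0)^{1/5})$, which gives the bound on $L_0$.

Start with $\varphi=1$. Whenever a function $\varphi$ has $m>L$ points in its support, we split it as follows. On the support, let $w=1$ at the points of $T_-$ where $\varphi=1$, let $w=-1$ on $T_+$, and let $w=0$ elsewhere. Thus $b:=\sum w$ is the numerator in (15) for $\varphi$. Apply Lemma 6 to $\varphi d$ and $w$ on $\operatorname{supp}\varphi$, and replace $\varphi$ by the two functions $\varphi^\pm:=\varphi(1\pm\sigma)/2$.

Write $\delta=\delta(m)\le1/4$. Since $\sigma$ is balanced and has at most $\delta m$ values different from $\pm1$, the support sizes and numerators of $\varphi^\pm$ satisfy

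$$\frac m2\le m^\pm\le\frac m2+\delta m,\qquad b^\pm\ge\frac b2-\delta m.$$

As $b\le m$, this implies $b^\pm/m^\pm\ge b/m-4\delta$. The parallelogram identity gives

$$\|\varphi^+d\|_*^2+\|\varphi^-d\|_*^2=\tfrac12\big(\|\varphi d\|_*^2+\|\sigma\varphi d\|_*^2\big)\le(1+\delta)\|\varphi d\|_*^2.$$

Each split reduces the support size to at most $3m/4$. So the process ends, and the values of $\delta$ along any branch sum to at most $\varepsilon/4$. This proves (15). By induction over the tree, it also proves (14) with the factor $e^{\varepsilon/4}\le1+\varepsilon$, as well as $\sum m_i\le e^{\varepsilon/2}|T|\le2|T|$. If any split occurred, then all $m_i\ge L/2\ge2$, and so $k\le|T|$. ■

## 5. The exchange method

In this section we apply Theorem 7 to the difference of two controls.

### 5.1. Local and global optima

Let $u,u^*$ be controls of finite cost supported in $T$, and let $d:=u^*-u$. Take the functions $\varphi_i$ from Theorem 7 with parameter $\varepsilon'$, and put $u^i:=u+\varphi_id$. Since $0\le\varphi_i\le1$, convexity gives

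$$g_x(u^i_x)-g_x(u_x)\le\varphi_i(x)\big(g_x(u_x^*)-g_x(u_x)\big).$$

In particular, $u^i$ respects all control bounds. Expanding the tracking term, and using $\sum\varphi_i=1$ and (14), we obtain

$$\sum_{i=1}^k\big(J(u^i)-J(u)\big)\le J(u^*)-J(u)+\frac{\varepsilon'}2\|u^*-u\|_*^2.\tag{16}$$

A first consequence is that a small fraction of the devices can be given up at a small loss.

**Lemma 8.** *If $0<\eta\le1/16$ and $4\eta N\ge L_0(1/2)$, then $\Gamma_{\lfloor(1-\eta)N\rfloor}\ge(1-12\eta)\Gamma_N$.*

*Proof:* Let $u$ solve $(\mathcal P)$ and let $T$ be its support. We may assume $|T|>(1-\eta)N$. Use (16) with $u^*=0$, $T_-=T$, $T_+=\emptyset$, $\varepsilon'=1/2$ and $L=4\eta N$. Then $k\ge|T|/L\ge1/(8\eta)\ge2$.

By (15), each $u^i$ vanishes at no fewer than $m_i/2\ge\eta N$ points of $T$. The proof of Lemma 1 gives $\|u\|_*^2\le2\Gamma_N$, so the right side of (16) is at most $\frac32\Gamma_N$. Hence $J(u^i)-J(u)\le12\eta\Gamma_N$ for some $i$. ■

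We call $S'\subset Z$ an *$L$-neighbor* of $S$ if $|S'|=|S|$ and $|S'\setminus S|\le L$. The following is our main result.

**Theorem 9.** *Assume (A1)–(A3) and let $0<\varepsilon<1$. There is an integer $L\le\exp(C\log^5(2/\varepsilon))$, depending only on $\varepsilon$, $A$, $\Omega$ and $\Omega_c$, such that the following holds for every $S\subset Z$ with $|S|=N$.*

1. *If $\Gamma(S)<(1-\varepsilon)\Gamma_N$, then some $L$-neighbor $S'$ satisfies $V(S')\le V(S)-\dfrac{\varepsilon}{4N}\Gamma_N$.*
2. *If $V(S)>(1+\varepsilon)V_{\lfloor(1-\varepsilon)N\rfloor}$, then some $L$-neighbor $S'$ satisfies $V(S')\le\Big(1-\dfrac{\varepsilon}{8N}\Big)V(S)$.*

*In particular, (2) holds whenever $S$ has no $L$-neighbor of smaller cost.*

*Proof:* Let $\eta:=\varepsilon/32$, and let $L$ be the least integer not smaller than $L_0(\eta/2)$ and $L_0(1/2)/(4\eta)$.

Consider any $S^*\subset Z$ with $|S^*|\le(1-\eta)N$, and let $u,u^*$ be the optimal controls on $S,S^*$. Apply Theorem 7 with $\varepsilon'=\eta/2$ and

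$$T=S\cup S^*,\qquad T_-=S\setminus S^*,\qquad T_+=S^*\setminus S.$$

Since $|T_-|-|T_+|\ge\eta N$ and $|T|\le2N$, the right side of (15) is nonnegative.

The control $u^i$ uses a new site only where $x\in T_+$ and $\varphi_i(x)>0$. It vacates every site $x\in T_-$ with $\varphi_i(x)=1$. By (15), it vacates at least as many sites as it adds, so it is supported in an $L$-neighbor $S_i$ of $S$. Thus (16) gives

$$\sum_{i=1}^k\big(V(S_i)-V(S)\big)\le V(S^*)-V(S)+\frac\eta4\|u-u^*\|_*^2,\qquad k\le2N.\tag{17}$$

We prove the first assertion. If $N\le L$, an optimal set of $N$ sites is itself a neighbor. Otherwise, Lemma 8 provides $S^*$ with $\Gamma(S^*)\ge(1-12\eta)\Gamma_N$. By Lemma 1, $\|u-u^*\|_*^2\le8\Gamma_N$. The right side of (17) is then at most $(-\varepsilon+14\eta)\Gamma_N\le-\varepsilon\Gamma_N/2$.

For the second assertion, let $S^*$ be optimal for the budget $\lfloor(1-\varepsilon)N\rfloor$. Then $V(S)-V(S^*)\ge\varepsilon V(S)/2$, and Lemma 1 gives $\|u-u^*\|_*^2\le8V(S)$. The right side of (17) is at most $-\varepsilon V(S)/4$.

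In both cases, the smallest term on the left of (17) provides $S'$. ■

### 5.2. The algorithm

Once the numbers $(G_x,G_{x'})$ and $(G_x,y_d-A^{-1}f)$ are known, finding the optimal control on $S$ is a convex problem in $N$ variables. For the cost (1) it can be written as a convex quadratic program. We measure effort by the number of these problems.

**Algorithm 1** (exchange method).

(1) Choose any $S^0\subset Z$ with $|S^0|=N$, take $L$ from Theorem 9, and set $k:=0$.

(2) Find an $L$-neighbor $S^{k+1}$ of $S^k$ with the least value of $V$.

(3) If $V(S^{k+1})=V(S^k)$, stop. Otherwise increase $k$ by one and go to Step 2.

**Theorem 10.** *Assume (A1)–(A3) and let $0<\varepsilon,\vartheta<1$. Each iteration of Algorithm 1 requires at most $(M+1)^{2L}$ convex problems. After at most $\lceil4N/\varepsilon\rceil$ iterations, the current set satisfies $\Gamma(S)\ge(1-\varepsilon)\Gamma_N$. After at most $\lceil8N\varepsilon^{-1}\log(1/\vartheta)\rceil$ iterations, it satisfies*

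$$V(S)\le\max\big\{(1+\varepsilon)V_{\lfloor(1-\varepsilon)N\rfloor},\ \vartheta V(\emptyset)\big\}.$$

*Proof:* A neighbor differs from $S$ in at most $2L$ sites, which gives the count. The values $V(S^k)$ are nonincreasing and at most $V(\emptyset)$. As long as the first bound fails, each iteration increases $\Gamma\in[0,\Gamma_N]$ by at least $\varepsilon\Gamma_N/(4N)$. As long as the second fails, each iteration multiplies $V$ by at most $1-\varepsilon/(8N)$. ■

## 6. Examples

We close with three constructions. The first two show that the approximations in (2) cannot in general be removed. The third concerns placement by an $L^1$-cost. In this section $\Omega_c$ has interior points.

We use the NP-complete subset sum problem [9]: given distinct positive integers $b_i$ with sum $b$, and a positive integer $B\le b$, decide whether some of the $b_i$ add up to $B$. By trying all possibilities, we may prescribe the number $N_0\ge2$ of summands.

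### 6.1. The loss of devices

The next result applies in particular to plates, where $s=4$ and $n=2$.

**Theorem 11.** *Let $s-n/2>1$, and fix $\lambda\ge1$ and $0<\theta<1$. Consider $(\mathcal P)$ with $f=0$, bounds $|u_x|\le1$ and no other control cost. Let the sites be rational, and let $y_d$ be given as a rational combination of functions $G_z$ with rational $z$. Unless P = NP, no polynomial-time algorithm always finds a set $S$ with*

$$|S|\le N+N^{1-\theta}\qquad\text{and}\qquad V(S)\le\lambda V_N.$$

*Proof:* Take $k:=N_0^{\lceil1/\theta\rceil}$ and $N:=kN_0$, so that $N^{1-\theta}<k$. Choose rational points $z_1,\dots,z_k$ at distance at least $c/k$ from each other and from the complement of $\Omega_c$. For small $\rho>0$, the $l$-th cluster of sites consists of the points $z_l+\rho b_ie_1$. Put

$$y_d:=N_0\sum_lG_{z_l+\rho(B/N_0)e_1}.$$

Suppose that the subset sum instance is solvable. Place unit controls on a solution in each cluster. In every cluster, the control and the source of $y_d$ then agree on affine functions. Since $\mathcal H\subset C^{1,1/2}_{\rm loc}$, we obtain $V_N^{1/2}\le CN(\rho b)^{3/2}$.

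Let $S$ be as in the statement, and let $u$ be its optimal control. Test the source of $y-y_d$ with $1$ and with $(x-z_l)\cdot e_1$, both cut off at distance of order $1/k$ from $z_l$. With sums taken over the $l$-th cluster, this gives

$$\Big|\sum u_i-N_0\Big|+\rho\Big|\sum u_ib_i-B\Big|\le Ck^s\lambda^{1/2}N(\rho b)^{3/2}.$$

We can choose $\rho\le1$, with polynomially many digits, so that the right side is at most $\rho/(4b)$.

Since $u_i\le1$, each cluster contains at least $N_0$ sites of $S$. Since $|S|<N+k$, some cluster contains exactly $N_0$. Summing over these sites, we have $\sum(1-u_i)\le1/(4b)$ and hence $|\sum b_i-B|\le1/2$. They form a solution. Thus the instance is decided by inspecting the clusters of $S$. ■

### 6.2. Exact placement for the Poisson equation

**Theorem 12.** *Let $A=-\Delta$ on the unit disc with Dirichlet conditions, let $\Omega_c=\{|x|\le1/2\}$ and $f=0$, and use the cost (1) with $\alpha=\beta=0$. Given rational sites, bounds and values $(y_d,G_x)$, it is NP-hard to find an optimal placement.*

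*Proof:* Take $N=N_0$ and distinct sites $x_i$ with $|x_i|\le\rho$ and bounds $|u_i|\le b_i$. Then

$$(G_{x_i},G_{x_j})=\|G_0\|_{L^2}^2+O(\rho^{1/2}),\qquad\|G_0\|^2_{L^2}=\frac1{8\pi}.$$

By linear independence, we may prescribe rational values $(y_d,G_{x_i})$ within $\rho$ of $(B+1/b_i)/(8\pi)$. Write $u_i=b_iv_i$. Up to an additive constant,

$$8\pi J(u)=\tfrac12\Big(\sum b_iv_i-B\Big)^2+\Big(N-\sum v_i\Big)+O(\rho^{1/2}b^2).$$

If $S$ solves the subset sum instance, the two main terms vanish for $v=1$ on $S$.

For any other $S$ with $|S|\le N$, their sum is at least $1/(8b)$. Indeed, if $N-\sum v_i\le1/(2b)$, then $|S|=N$ and $\sum_Sb_i(1-v_i)\le1/2$, so the first term is at least $1/8$. With $\rho=cb^{-6}$, every optimal placement therefore solves the instance whenever a solution exists. ■

### 6.3. Placement by an $L^1$-cost

The procedure suggested in [20] is to vary the weight $\beta$ until the support of the control fits the available resources. Let $g_x=0$ and $f=0$, and let $S_\beta$ be the support of the minimizer of $J(u)+\beta\sum|u_x|$ over $\mathbb R^Z$. Note that $\Gamma(S_\beta)$ allows the amplitudes to be optimized again once the sites have been selected.

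**Theorem 13.** *Let $s=2$ and $n\in\{2,3\}$. For every $\lambda\ge1$ there are $Z$ and $y_d$ such that $\Gamma_2>0$ and, for every $\beta>0$, either $|S_\beta|>2\lambda$ or $\Gamma(S_\beta)\le\Gamma_2/\lambda$.*

*Proof:* Fix distinct interior points $x_0,z_1,\dots,z_k$ of $\Omega_c$ with $k>2\lambda$. Choose $\tau>0$ so that $y_0:=\tau\sum G_{z_l}$ satisfies $\|y_0\|_{L^2}^2\le1/(2\lambda)$. The sites are these points and $x_\rho:=x_0+\rho e_1$. Put

$$\vartheta_\rho:=\|G_{x_\rho}-G_{x_0}\|_{L^2},\qquad v_\rho:=(G_{x_\rho}-G_{x_0})/\vartheta_\rho,\qquad y_d:=y_0+v_\rho.$$

As $\rho\to0$ we have $\vartheta_\rho\to0$. Moreover $\vartheta_\rho/\rho\to\infty$, because point values of the gradient are not bounded on $H^2$. If $A^\star p$ is smooth, then $(v_\rho,A^\star p)=O(\rho/\vartheta_\rho)$. Hence $v_\rho\rightharpoonup0$ in $L^2$.

The sites $x_0,x_\rho$ give $\Gamma_2\ge\frac12-o(1)$. A set $S$ that omits one of them has $\Gamma(S)\le\frac12\|y_0\|^2_{L^2}+o(1)$, which is at most $\Gamma_2/\lambda$ for small $\rho$. It remains to show, for small $\rho$, that a support $S_\beta$ containing both of them also contains every $z_l$.

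Suppose this fails along a sequence $\rho\to0$ with weights $\beta_\rho$. The residual $e:=y_d-y$ equals $e_0+(1-\vartheta_\rho u_{x_\rho})v_\rho$, where

$$e_0=\sum_l(\tau-u_{z_l})G_{z_l}-(u_{x_0}+u_{x_\rho})G_{x_0}.$$

Since $e$ is bounded and $v_\rho\rightharpoonup0$, the coefficients of $e_0$ and of $v_\rho$ are bounded. Optimality gives $|(e,G_x)|\le\beta_\rho$ on $Z$, and $(e,G_x)=\beta_\rho\operatorname{sign}u_x$ on the support.

If $u_{x_0}$ and $u_{x_\rho}$ have the same sign along a subsequence, they are bounded, and so $(e,v_\rho)\to1$. But optimality gives $(e,v_\rho)=0$, which is impossible.

So their signs are eventually opposite, and $2\beta_\rho=\vartheta_\rho|(e,v_\rho)|\to0$. This forces $e_0\to0$. Thus $u_{z_l}\to\tau\ne0$ for all $l$, a contradiction. ■
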